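# A short proof that the VC and Euclidean dimensions of a discrete Markov network equal its toric dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yang showed that, for a discrete Markov network with a nonzero toric ideal, the Vapnik–Chervonenkis dimension and the Euclidean dimension of the induced concept class both equal the dimension of that ideal. We give a short proof of their theorem that uses only linear algebra and the intermediate value theorem. The key observation is that every sum of clique functions taking both signs is exactly the log-likelihood ratio of two distributions of the network.

*Keywords:* Classification; Markov networks; Log-linear model; Toric ideal; Vapnik–Chervonenkis dimension

## 1. Introduction

A Markov network describes a family of probability distributions by requiring them to factor over the cliques of an undirected graph [5]. For discrete variables, the factorization is encoded by a 0–1 matrix, and the polynomial relations among the probabilities are encoded by the toric ideal of this matrix [3].

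Two distributions $P,Q$ of the network define a classifier, which labels a point $x$ by the sign of $\log(P(x)/Q(x))$. The richness of these classifiers can be measured by the size of the largest set they label in all possible ways, the Vapnik–Chervonenkis (VC) dimension. It can also be measured by the least dimension in which they become linear classifiers, the Euclidean dimension. How are these two numbers related to the algebra of the model?

Nakamura et al. [7] bounded the Euclidean dimension for Bayesian networks on binary variables. Yang and Wu [10] determined both dimensions for Bayesian networks without V-structures. Li and Yang [6] answered the question for Markov networks: if the toric ideal is nonzero, both numbers equal its dimension. The hard part is the lower bound on the VC dimension, because $P$ and $Q$ must each sum to one. Li and Yang extend partial solutions of the toric equations and invoke the Hammersley–Clifford theorem to describe the normalizing constant as a function of each coordinate. They then perturb the coordinates in two cases, the second of which has three subcases. We know of no other proof.

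The closest work to our argument is that of Varando et al. [9, Theorem 1]. They realize any sum $h$ of clique functions as the log-odds of a joint distribution $p(x,c)\propto\exp(g(x)+c\,h(x)/2)$, where $c=\pm1$ is the class and $g$ is another such sum. Their class probabilities are unconstrained, so the log-ratio of the two class-conditional distributions equals $h$ only up to an additive constant, which can change its sign.

In this paper we observe that, when $h$ takes both signs, this constant vanishes if $g$ is a suitable multiple of $h$. One application of the intermediate value theorem then replaces the extension of partial solutions, the Hammersley–Clifford theorem and all the perturbations. The other parts of the theorem are standard, and we include their proofs so that no result from the literature is needed.

Section 2 fixes notation, Section 3 states the theorem, and Section 4 proves it. Section 5 evaluates the dimension, and Section 6 contains a brief discussion.

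## 2. Preliminaries

The definitions in this section are those of [6].

### 2.1. Discrete Markov networks

Let $G$ be a simple undirected graph on $\{1,\dots,n\}$, and let $\kappa$ be its set of cliques (maximal complete sets of vertices). Vertex $i$ carries a variable with values in $[d_i]=\{1,\dots,d_i\}$, where $d_i\ge2$. Put $\mathcal X=[d_1]\times\dots\times[d_n]$, and write $x_K=(x_i)_{i\in K}$ for $x\in\mathcal X$. The Markov network $\mathcal N=(G,\mathcal P)$ consists of $G$ and the set $\mathcal P$ of distributions on $\mathcal X$ of the form

$$P(x)\propto\prod_{K\in\kappa}\psi_K(x_K),\qquad \psi_K\ge0. \tag{1}$$

The strictly positive members of $\mathcal P$ form the set $\mathcal P^+$.

### 2.2. Concept classes and their dimensions

Let $\operatorname{sign}(c)$ be $1$ for $c\ge0$ and $-1$ for $c<0$. The concept class induced by $\mathcal N$ is

$$\mathcal C_{\mathcal N}=\{\operatorname{sign}(\log(P/Q)) : P,Q\in\mathcal P^+\}.$$

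A set $S\subseteq\mathcal X$ is *shattered* if every labeling $b:S\to\{1,-1\}$ is the restriction of some $f\in\mathcal C_{\mathcal N}$. The largest size of a shattered set is $\operatorname{VCdim}(\mathcal C_{\mathcal N})$.

An *embedding* in $\mathbb R^k$ is a choice of vectors $u_f,v_x\in\mathbb R^k$ with $f(x)=\operatorname{sign}(u_f^Tv_x)$ for all $f\in\mathcal C_{\mathcal N}$ and $x\in\mathcal X$. The least $k$ for which an embedding exists is $\operatorname{Edim}(\mathcal C_{\mathcal N})$.

### 2.3. The matrix and the toric ideal of a network

The matrix $A=A(G)$ has a column $a_x$ for each $x\in\mathcal X$, and a row for each pair $(K,\xi)$ with $K\in\kappa$ and $\xi\in\prod_{i\in K}[d_i]$. The entry is $1$ if $x_K=\xi$ and $0$ otherwise. Viewed as a space of functions on $\mathcal X$, the row space of $A$ is

$$L=\{x\mapsto u^Ta_x : u\text{ a real vector}\}=\Big\{x\mapsto\sum_{K\in\kappa}g_K(x_K) : g_K\text{ real-valued}\Big\}.$$

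Every vertex lies in a clique, so $L$ contains all functions of a single coordinate, including the constants. Taking logarithms in (1) shows that, for a strictly positive distribution $P$,

$$P\in\mathcal P^+\iff\log P\in L. \tag{2}$$

The *toric ideal* $I_A\subseteq\mathbb R[y_x:x\in\mathcal X]$ is generated by the binomials $y^u-y^v$ with $u,v\in\mathbb N^{\mathcal X}$ and $Au=Av$. Here $y^u=\prod_x y_x^{u_x}$.

## 3. Main result

We use the same notion of dimension as Li and Yang.

**Definition 3.1.** For $S\subseteq\mathcal X$, let $I_A^S=I_A\cap\mathbb R[y_s:s\in S]$. Then $\dim(I_A)$ is the largest size of a set $S$ with $I_A^S=\{0\}$.

**Theorem 3.1** (Li and Yang [6]). *If $\mathcal N=(G,\mathcal P)$ is a discrete Markov network whose matrix $A$ satisfies $I_A\ne\{0\}$, then*

$$\dim(I_A)=\operatorname{VCdim}(\mathcal C_{\mathcal N})=\operatorname{Edim}(\mathcal C_{\mathcal N})=\operatorname{rank}(A).$$

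The theorem is the conjunction of Lemmas 4.2, 4.3 and 4.4 below.

## 4. Proof of Theorem 3.1

### 4.1. A lower bound on the VC dimension

We first deal with normalization.

**Lemma 4.1.** *If $h\in L$ takes both a positive and a negative value, then $h=\log(P/Q)$ for some $P,Q\in\mathcal P^+$.*

**Proof.** For $t\in\mathbb R$, let $Z(t)=\sum_{x}e^{th(x)}$. Then

$$Z(t+1)-Z(t)=\sum_{x\in\mathcal X}e^{th(x)}\big(e^{h(x)}-1\big).$$

As $t\to+\infty$, the terms with $h(x)>0$ tend to $+\infty$ and the others tend to $0$. As $t\to-\infty$, the terms with $h(x)<0$ tend to $-\infty$ and the others tend to $0$. By continuity, $Z(t+1)=Z(t)$ for some $t$. The distributions

$$P=\frac{e^{(t+1)h}}{Z(t+1)},\qquad Q=\frac{e^{th}}{Z(t)}$$

lie in $\mathcal P^+$ by (2), and $P/Q=e^h$. □

**Lemma 4.2.** *If $I_A\neq\{0\}$, then $\operatorname{rank}(A)\le\operatorname{VCdim}(\mathcal C_{\mathcal N})$.*

**Proof.** Choose $S\subseteq\mathcal X$ such that $(a_s)_{s\in S}$ is a basis of the column space. Since $I_A\ne\{0\}$, we have $Au=Av$ for some $u\ne v$. The columns of $A$ are therefore dependent, and there is a point $z\in\mathcal X\setminus S$.

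Let $b:S\to\{1,-1\}$. By Lemma 4.1, it suffices to find $h\in L$ that takes a positive and a negative value and has sign $b$ on $S$.

If $b$ is not constant, use the independence of the $a_s$ to solve $u^Ta_s=b(s)$ for all $s\in S$, and take $h(x)=u^Ta_x$.

If $b$ is a constant $\beta$, take

$$h(x)=\beta\Big(\#\{i:x_i\ne z_i\}-\tfrac12\Big).$$

This is a sum of functions of single coordinates, so it lies in $L$. It never vanishes, and its sign is $-\beta$ at $z$ and $\beta$ everywhere else.

Hence $S$ is shattered, and $|S|=\operatorname{rank}(A)$. □

**Example 4.1.** Let $G$ consist of two nonadjacent binary vertices, and list $\mathcal X$ as $11,12,21,22$. Take $S=\{11,12,21\}$, $z=22$ and $b\equiv-1$. The proof gives $h=(-\frac32,-\frac12,-\frac12,\frac12)$, which we multiply by $\log16$ to get rational probabilities. The equation $Z(t+1)=Z(t)$ then reduces to $16^t=7/8$, and

$$P=\tfrac1{225}(1,14,14,196),\qquad Q=\tfrac1{225}(64,56,56,49).$$

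Both are product distributions, and $P<Q$ on $S$.

### 4.2. An upper bound on the Euclidean dimension

The next lemma is the classical argument for signs of functions in a vector space; see Cover [1], Dudley [2] and Nakamura et al. [7, Lemma 7].

**Lemma 4.3.** $\operatorname{VCdim}(\mathcal C_{\mathcal N})\le\operatorname{Edim}(\mathcal C_{\mathcal N})\le\operatorname{rank}(A)$.

**Proof.** Take an embedding in $\mathbb R^k$ and a set $S\subseteq\mathcal X$ with $|S|>k$. There is a relation $\sum_{s\in S}c_sv_s=0$ with some $c_s>0$. A concept $f$ with $f(s)=-1$ where $c_s>0$ and $f(s)=1$ where $c_s\le0$ would give $0=\sum_sc_s\,u_f^Tv_s<0$. So $S$ is not shattered, which proves the first inequality.

For the second, let $h_1,\dots,h_r$ be a basis of $L$, where $r=\operatorname{rank}(A)$, and put $v_x=(h_1(x),\dots,h_r(x))^T$. By (2), every $\log(P/Q)$ with $P,Q\in\mathcal P^+$ lies in $L$, so it has the form $x\mapsto u^Tv_x$. This gives an embedding in $\mathbb R^r$. □

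### 4.3. The dimension of the toric ideal

The remaining equality is also standard [8, Lemma 4.2]. We derive it directly from Definition 3.1.

**Lemma 4.4.** $\dim(I_A)=\operatorname{rank}(A)$.

**Proof.** It suffices to show that $I_A^S=\{0\}$ exactly when the columns $(a_s)_{s\in S}$ are independent.

If they are dependent, then, being integer vectors, they satisfy a nontrivial integer relation. Thus $Au=Av$ for distinct $u,v\in\mathbb N^{\mathcal X}$ supported on $S$, and $0\ne y^u-y^v\in I_A^S$.

If they are independent, take one variable $\tau_j$ for each row of $A$ and substitute $y_x\mapsto\tau^{a_x}$. This sends $y^u$ to $\tau^{Au}$, so it annihilates $I_A$. It sends distinct monomials in $(y_s)_{s\in S}$ to distinct monomials, so it annihilates no nonzero polynomial in those variables. Hence $I_A^S=\{0\}$. □

This completes the proof of Theorem 3.1.

**Remark 4.1.** The same arguments handle the excluded case $I_A=\{0\}$, in which all columns of $A$ are independent. The construction in Lemma 4.2 shatters $\mathcal X\setminus\{z\}$ for any $z$. Moreover, $\operatorname{sign}(\log(P/Q))=\operatorname{sign}(P-Q)$, so the embedding in Lemma 4.3 can be built from the space of functions with sum zero instead of $L$. Both dimensions therefore equal $|\mathcal X|-1$, as stated in [6].

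## 5. Application to computing the VC dimension

To use Theorem 3.1 in a bound on generalization error, as in [6, Section 5], one needs the value of $\operatorname{rank}(A)$. It is given by the known parameter count for hierarchical log-linear models [4,5]:

$$\operatorname{rank}(A)=\sum_{B\text{ complete in }G}\ \prod_{i\in B}(d_i-1), \tag{3}$$

where the empty set contributes $1$.

To see this, note that the constant $1$ and the indicators $\mathbf 1[x_i=c]$, $2\le c\le d_i$, form a basis of the functions of $x_i$. The products $\prod_{i\in B}\mathbf 1[x_i=c_i]$, with $B\subseteq\{1,\dots,n\}$ and $2\le c_i\le d_i$, therefore form a basis of the functions on $\mathcal X$. Those with $B\subseteq K$ span the functions of $x_K$, so those with $B$ complete form a basis of $L$.

**Example 5.1.** For the path $1-2-3$ with $(d_1,d_2,d_3)=(2,3,2)$, formula (3) gives $1+(1+2+1)+(2+2)=9$, in agreement with [6, Example 3.1].

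## 6. Discussion

The theorem is due to Li and Yang, and Lemmas 4.3 and 4.4 and formula (3) are well known. Our contribution is the proof of the lower bound in Section 4.1. It works inside the standard exponentially tilted family $e^{th}/Z(t)$, where matching the two normalizing constants is a single equation in one real unknown. The hypothesis $I_A\ne\{0\}$ is used once, to supply a point outside a basis, and the proof shows that every basis of columns is shattered.

The only property of the cliques used in Section 4 is that they cover the vertices. The proof therefore applies unchanged to any hierarchical log-linear model in which every variable occurs. It does not cover Bayesian networks with V-structures, because their positive distributions are not described by a linear space as in (2).

## References

[1] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. EC-14 (1965) 326–334.

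[2] R.M. Dudley, Central limit theorems for empirical measures, Ann. Probab. 6 (1978) 899–929.

[3] D. Geiger, C. Meek, B. Sturmfels, On the toric algebra of graphical models, Ann. Stat. 34 (2006) 1463–1492.

[4] S. Hoşten, S. Sullivant, Gröbner bases and polyhedral geometry of reducible and cyclic models, J. Combin. Theory Ser. A 100 (2002) 277–301.

[5] S.L. Lauritzen, Graphical Models, Oxford University Press, 1996.

[6] B. Li, Y. Yang, Complexity of concept classes induced by discrete Markov networks and Bayesian networks, Pattern Recognit. 82 (2018) 31–37.

[7] A. Nakamura, M. Schmitt, N. Schmitt, H.U. Simon, Inner product spaces for Bayesian networks, J. Mach. Learn. Res. 6 (2005) 1383–1403.

[8] B. Sturmfels, Gröbner Bases and Convex Polytopes, American Mathematical Society, 1996.

[9] G. Varando, C. Bielza, P. Larrañaga, E. Riccomagno, Markov property in generative classifiers, arXiv:1811.04759, 2018.

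[10] Y. Yang, Y. Wu, On the properties of concept classes induced by multivalued Bayesian networks, Inf. Sci. 184 (2012) 155–165.
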